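# Private Learning of Linear Orders in Unknown Units

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An analyst who may not inspect her data often knows the shape of their distribution anyway. She may be confident that the concentration of some substance in the blood is normally distributed, or that it is normally distributed in each of several subpopulations. The means and variances are another matter, since she would ordinarily learn them from the very records she has promised to protect. We determine how many additional records this ignorance costs her when she wants to learn a threshold.

Our notion of privacy is the pure differential privacy of [10], with parameter $\alpha$. Brown [5] showed that upwards-closed subsets of an interval can be learned privately, with error $\epsilon$ and failure probability $\delta$, from $O(\alpha^{-1}\epsilon^{-1}\log(1/\alpha\epsilon\delta))$ training data when the measure is known and atomless. Brown also asked how much information about the measure a private learner needs. Some is necessary: if the measure is arbitrary, a linear order with $N$ elements requires $\Theta(\log N)$ data [11], and even approximate privacy requires $\Omega(\log^* N)$ [1].

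We show that knowing an atomless measure up to a change of units $x\mapsto m+sx$ is never enough, even for a learner which may output arbitrary measurable sets. Either $m$ or $s$ may be completely unknown, provided the other is known. If both are unknown, no finite sample size suffices.

Our main result gives the exact price. Fix an absolutely continuous measure with median $0$, and fix $\alpha>0$, $\epsilon\in(0,1/2)$, and $\delta\in(0,1)$. Suppose the data come from an unknown mixture of $k$ copies of this measure, with locations in $[0,1]$ and scales in $[R^{-1},1]$. As $k^{-1}\log R\to\infty$, the optimal sample size is

$$(1+o(1))\;\frac1\alpha\,\max\Big\{k,\ \frac{k-1}{2\epsilon}\Big\}\,\log\frac{\log R}{k}.$$

For a single Gaussian this is $(1+o(1))\alpha^{-1}\log\log R$. As $k$ grows to $\log R$, the sample size rises to order $\log R$, as in the distribution-free bound of [11]. Learners which must output thresholds, as those of [5] do, need order $\log R$ data already when $k=1$.

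The net arguments used for measures dominated by a reference measure [7] [12] give the upper bound $O(\log R)$ here. For fixed $k$, we know of no earlier lower bound for unrestricted learners which grows with $R$. Blanchard, Shetty, and Rakhlin [4] characterize the families of measures under which *every* class of finite VC dimension is privately learnable. This does not settle the question for a given class: the families of Lemma 3(i) fail their condition, yet thresholds are learnable under them.

A term $\log\log R$ also occurs in the private estimation of a Gaussian variance by Karwa and Vadhan [14], and our learner, like their estimator, begins with a histogram of scales. The packing bound for estimation does not transfer to learning, however. It holds when the location is known, in which case the cost of learning does not depend on $R$. Under approximate privacy, one can remove the dependence on $R$ for a single Gaussian by first estimating the measure [14] [6].

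Section 2 contains definitions and the elementary cases. In Section 3 we prove the lower bound, using the fact that a set can resemble a threshold at only a few scales about a typical point. Sections 4 and 5 construct a learner which attains the bound; we do not consider running time. Section 6 treats singular measures, for which the impossibility persists but the rate can change.

## 2 Learners

We write $2=\{0,1\}$ and $y_+=\max\{y,0\}$, and $\binom{n}{\le k}$ is the number of subsets of an $n$-element set with at most $k$ elements. Logarithms are natural unless a base is shown. The *threshold* $c_t$ is the characteristic function of $(t,\infty)$. For a measure $\nu$ and a Borel function $h:\mathbf R\to2$, put $\operatorname{err}_{\nu,t}(h)=\nu\{x:h(x)\ne c_t(x)\}$.

**Definition 1.** (i) A *hypothesis space* is a measurable space $\mathfrak X$ with a measurable evaluation map $\mathbf R\times\mathfrak X\to2$. A *learner* with sample size $\ell$ is a probability kernel $\Lambda$ from $(\mathbf R\times2)^\ell$ to a hypothesis space. It is *proper* if it outputs only thresholds.

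(ii) A kernel $\Lambda$ on $(\mathbf R\times2)^\ell$ is *$\alpha$-private* if $\Lambda(S)(A)\le e^\alpha\Lambda(S')(A)$ for every measurable $A$ and all $S,S'$ which differ in one entry.

(iii) A learner is *$(\epsilon,\delta)$-accurate* for a family $\mathcal F$ of measures if, for all $\nu\in\mathcal F$ and $t\in\mathbf R$, its output $h$ on $\ell$ independent draws from $\nu$, labeled by $c_t$, satisfies $\operatorname{err}_{\nu,t}(h)\le\epsilon$ with probability at least $1-\delta$.

**Definition 2.** A *shape* is an atomless Borel probability measure $\mu$ on $\mathbf R$ with $\mu(0,\infty)=1/2$. If $Z$ has law $\mu$, we write $\mu_{m,s}$ for the law of $m+sZ$. The family $\mathcal F(k,R)$ consists of the probability measures

$$\nu=\sum_{i=1}^k w_i\,\mu_{m_i,s_i},\qquad w_i\ge0,\quad m_i\in[0,1],\quad s_i\in[R^{-1},1].$$

The least sample size of an $\alpha$-private learner which is $(\epsilon,\delta)$-accurate for $\mathcal F(k,R)$ is $\ell^*(k,R)$.

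Throughout, we fix a shape $\mu$ and numbers $\alpha>0$, $\epsilon\in(0,1/2)$, $\delta\in(0,1)$, and we say simply *private* and *accurate*. Put

$$L=\log(k^{-1}\log R),\qquad \kappa=\max\{k,(k-1)/(2\epsilon)\}.$$

Implied constants may depend on $\mu,\alpha,\epsilon,\delta$ and on fixed auxiliary parameters $\eta,\theta$, but never on $k,R,\nu$, or $t$. The notation $o(1)$ refers to $L\to\infty$, with the same uniformity. A learner may ignore data, so every sample size above $\ell^*$ is also attainable. We write $S_0$ for the sample whose entries are all $(0,0)$.

Iterating the definition of privacy gives

**Lemma 1.** *If $\Lambda$ is private, $S$ and $S'$ differ in at most $n$ entries, and $F\ge0$ is measurable, then $\int F\,d\Lambda(S)\le e^{\alpha n}\int F\,d\Lambda(S')$.*

The next lemma is the exponential mechanism of [16], as used in [15]. Following [2] and [3], we shall also apply it to randomly chosen sets of hypotheses.

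**Lemma 2.** *For each finite nonempty set $H$ of hypotheses, there is a private learner whose error, for all $\nu,t$ and $\eta>0$, is at most $\min_{h\in H}\operatorname{err}_{\nu,t}(h)+3\eta$ with probability at least $1-|H|(2e^{-2\eta^2\ell}+e^{-\alpha\eta\ell/2})$.*

*Proof.* Choose $h$ with probability proportional to $e^{-\alpha n(h)/2}$, where $n(h)$ is its number of mistakes on the sample. Changing an entry changes each weight, and their sum, by a factor at most $e^{\alpha/2}$. The chosen $h$ has $n(h)>\min_H n+\eta\ell$ with probability at most $|H|e^{-\alpha\eta\ell/2}$. By Hoeffding's inequality, all empirical errors are within $\eta$ of the true errors except with probability $2|H|e^{-2\eta^2\ell}$. †

**Lemma 3.** *(i) There are private, accurate learners for $\{\mu_{m,1}:m\in\mathbf R\}$ and for $\{\mu_{0,s}:s>0\}$.*

*(ii) For large $R$ and all $k$, the least sample size of a proper, private, accurate learner for $\mathcal F(k,R)$ is $\Theta(\log R)$.*

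*Proof.* Put $\eta=\epsilon/5$. Choose $D,\rho>0$ so that $\mu[-D,D]\ge1-\eta$ and every interval of length $\rho$ has $\mu$-measure at most $\eta$.

(i) Take an integer $T\ge2D/\rho+2$, and let $H$ consist of the $2^T$ functions of $\lfloor x/\rho\rfloor\bmod T$. The intervals $[i\rho,(i+1)\rho)$ which meet $[m-D,m+D]$ have distinct residues. So some $h\in H$ agrees with $c_t$ on all of them except possibly the one containing $t$. Its error is at most $2\eta$, and Lemma 2 applies. For the second family, choose $D,\rho$ for the law of $\log|Z|$ instead, and use the functions of the pair $(\operatorname{sgn}x,\lfloor\rho^{-1}\log|x|\rfloor\bmod T)$.

(ii) Moving $t$ to the nearest point of $[-D,1+D]$ and then to the nearest multiple of $\rho/R$ incurs error at most $2\eta$. Thus Lemma 2 applies to a set of $O(R)$ thresholds.

Conversely, choose $D'$ with $\mu(-D',0),\mu(0,D')>\epsilon$. If $c_{t'}$ has error at most $\epsilon$ for the measure $\mu_{t,1/R}$ and target $c_t$, then $|t'-t|<D'/R$. There are $\Omega(R)$ values $t\in[0,1]$ for which these events are disjoint. By Lemma 1, each has probability at least $(1-\delta)e^{-\alpha\ell}$ under $\Lambda(S_0)$. †

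## 3 Roughness at Few Scales

A *cell of level $j\in\mathbf Z$* is an interval $[i2^{-j},(i+1)2^{-j})$ with $i\in\mathbf Z$. Let $Q_j(x)$ be the cell of level $j$ containing $x$, and let $h_j(x)$ be the Lebesgue mean of $h$ over $Q_j(x)$.

**Definition 3.** Fix an integer $p\ge1$ and a real $\gamma>0$. A cell $Q$ of level $j\ge0$ is *rough* for $h$ if $\int_Q(h_{j+p}-h_j)^2>\gamma^2|Q|$. The number of rough cells containing $t$ is $V_h(t)$.

The following is a dyadic form of the classical argument of John and Nirenberg [13].

**Lemma 4.** *Put $\lambda=\log(1+\gamma^2/(2p))$. For every Borel $h:\mathbf R\to2$, we have $\int_0^1e^{\lambda V_h(t)}\,dt\le2$.*

*Proof.* Let $P$ be a cell of level $j_0\ge0$. The differences $h_{j+1}-h_j$ with $j\ge j_0$ are orthogonal in $L^2(P)$, so

$$\gamma^2\sum_{Q\subset P\text{ rough}}|Q|\le\sum_{j\ge j_0}\int_P(h_{j+p}-h_j)^2\le p\sum_{j\ge j_0}\int_P(h_{j+1}-h_j)^2\le p|P|.$$

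The integral $\int_0^1\binom{V_h(t)}{n}dt$ is the sum of $|Q^n|$ over chains $Q^1\supsetneq\dots\supsetneq Q^n$ of rough cells in $[0,1)$. Applying the displayed inequality $n$ times bounds it by $(p/\gamma^2)^n$. In particular $V_h$ is finite almost everywhere, and the binomial theorem gives $\int_0^1e^{\lambda V_h}\le\sum_{n\ge0}2^{-n}$. †

**Lemma 5.** *Suppose $\mu$ is absolutely continuous and $0<\eta<1/2$. There are an integer $a\ge0$ and a choice of $p,\gamma$ with the following property. If $j\ge0$, the cell $Q=Q_j(t)$ is not rough for $h$, and $t$ is at distance at least $\eta|Q|$ from both endpoints of $Q$, then, with $s=2^{-j-a}$,*

$$\operatorname{err}_{\mu_{t,s},t}(h)\ge1/2-3\eta.$$

*Proof.* Let $f$ be the density of $\mu$, and put $\psi(z)=\operatorname{sgn}(z)f(z)$. Then $\int\psi=0$, and the error in question equals $1/2-\int h(t+sz)\psi(z)\,dz$.

Choose a compactly supported Lipschitz function $\phi$ with $\|\phi-\psi\|_1\le\eta$. Take $D$ so that $\phi$ is supported in $[-D,D]$, bounded by $D$, and $D$-Lipschitz. Choose $a$, and then $p$ and $\gamma$, so that $D2^{-a}$, $D2^{2a-p}$, and $D2^a\gamma$ are all at most $\eta$.

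The function $g(x)=s^{-1}\phi((x-t)/s)$ vanishes outside $Q$. Subtracting the constant $h_j(t)$ from $h$ and replacing $\psi$ by $\phi$, we obtain

$$\int h(t+sz)\psi(z)\,dz\le\eta+\int_Q(h-h_{j+p})g+\int_Q(h_{j+p}-h_j)g.$$

On each cell of level $j+p$, the function $h-h_{j+p}$ has mean zero and $g$ varies by at most $Ds^{-2}2^{-j-p}$. So the first integral on the right is at most $|Q|Ds^{-2}2^{-j-p}=D2^{2a-p}$. By the Cauchy–Schwarz inequality, the second is at most $Ds^{-1}\gamma|Q|=D2^a\gamma$. †

We now apply privacy twice. Applied to the whole sample, it shows that the output is rough about the true threshold at only $O(\alpha\ell+1)$ scales on average. Applied to the data from a single component, it shows that this component's scale is unlikely to be among them unless the component itself supplies many data.

**Lemma 6.** *Suppose $\mu$ is absolutely continuous. Take $\eta,a,p,\gamma$ as in Lemma 5 and $\lambda$ as in Lemma 4, and suppose $K=\lfloor\log_2R\rfloor-a\ge1$. Let $r\ge1$ be an integer and $0<\tau\le r^{-1}$. Draw $t\in[0,1)$ and $j_1,\dots,j_r\in\{0,\dots,K-1\}$ uniformly and independently, and put*

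$$\mu_i=\mu_{t,2^{-j_i-a}},\qquad\nu=\tau\sum_{i=1}^r\mu_i+(1-r\tau)\mu_{0,1}.$$

*Let $h$ be the output of a private learner $\Lambda$ on $\ell$ draws from $\nu$ labeled by $c_t$. Then, for each $i$ and each real $n\ge0$,*

$$\mathbf P\big(\operatorname{err}_{\mu_i,t}(h)<1/2-3\eta\big)\le2\eta+\mathbf P\big(\operatorname{Bin}(\ell,\tau)>n\big)+e^{\alpha n}\,\frac{\alpha\ell+\log2}{\lambda K}.$$

*Proof.* Generate each entry of the sample $S$ by first choosing a component. Form $S'$ by replacing the entries from component $i$ with $(0,0)$, and draw $h'$ from $\Lambda(S')$. Conditioning on $t$ and $S'$ and applying Lemmas 1 and 4,

$$\mathbf E\,e^{\lambda V_{h'}(t)}\le e^{\alpha\ell}\int\!\!\int_0^1e^{\lambda V_{h''}(t)}\,dt\,d\Lambda(S_0)(h'')\le2e^{\alpha\ell}.$$

Jensen's inequality gives $\mathbf EV_{h'}(t)\le(\alpha\ell+\log2)/\lambda$. The pair $(t,h')$ is independent of $j_i$, so $Q_{j_i}(t)$ is rough for $h'$ with probability at most $(\alpha\ell+\log2)/(\lambda K)$.

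Now condition on $t,j_i,S,S'$, and apply Lemma 1 whenever $S$ and $S'$ differ in at most $n$ entries. This shows that the probability that $Q_{j_i}(t)$ is rough for $h$ is at most the sum of the last two terms in the statement. Finally, $t$ is within $\eta2^{-j_i}$ of an endpoint of $Q_{j_i}(t)$ with probability $2\eta$. Outside these two events, Lemma 5 applies. †

**Lemma 7.** *If $\mu$ is absolutely continuous, then $\ell^*(k,R)\ge(1-o(1))\kappa L/\alpha$.*

*Proof.* Fix $\theta\in(0,1/3)$, and consider a private learner with $\ell=\lfloor(1-3\theta)\kappa L/\alpha\rfloor$. If $\kappa=k$, put $r=k$ and $w=1$. Otherwise $k\ge2$, and we put $r=k-1$ and $w=\min\{1,2\epsilon(1+\theta)\}$. Let $\tau=w/r$. In both cases the measure $\nu$ of Lemma 6 lies in $\mathcal F(k,R)$, and

$$\tau\le(1+\theta)/\kappa,\qquad w/2-\epsilon\ge\zeta:=\min\{1/2-\epsilon,\epsilon\theta\}.$$

Apply Lemma 6 with $\eta=(1-\delta)\zeta/8$ and $n=(1-\theta)L/\alpha$. Since $\tau\ell\le(1-2\theta)L/\alpha$, Chebyshev's inequality makes the binomial term $O(L^{-1})$. The last term is

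$$O\big(e^{(1-\theta)L}\,kL/\log R\big)=O(Le^{-\theta L}).$$

Therefore $Y_i=(1/2-\operatorname{err}_{\mu_i,t}(h))_+$, which is at most $1/2$, has $\mathbf EY_i\le4\eta+o(1)$. As $\operatorname{err}_{\nu,t}(h)\ge w/2-\tau\sum_iY_i$, Markov's inequality yields

$$\mathbf P(\operatorname{err}_{\nu,t}(h)\le\epsilon)\le(4\eta+o(1))/\zeta=(1-\delta)/2+o(1).$$

For large $L$, some choice of $(\nu,t)$ thus violates accuracy. Since $\theta$ was arbitrary, the result follows. †

## 4 Privacy by Counting Cells

Lemma 6 says that a component must supply about $L/\alpha$ data if its scale is to be found. We show that this many suffice, under a weaker assumption on the shape.

**Definition 4.** A shape is *thick* if, for every $\eta>0$, there is a bounded Borel set $E$ with $\mu(E)\ge1-\eta$ and

$$\iint_{E\times E}\big(\log|z-z'|^{-1}\big)_+\,d\mu(z)\,d\mu(z')<\infty.$$

A shape with density $f$ is thick, as one sees from $E=\{z:|z|\le D,\ f(z)\le D\}$ with $D$ large. So is any shape with a Hölder continuous distribution function, such as the centered Cantor measure.

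Two losses must be avoided if we are to keep the constant. Reading scales from disjoint pairs of data would halve the sample, so we count occupied cells instead. Symmetric Laplacian noise would cost another factor of two, so we give the two tails different rates.¹ Let $N_j(S)$ be the number of cells of level $j$ which contain a point of $S$.

**Lemma 8.** *Let $u_0<\dots<u_v$ be integers, and put $q_i(S)=N_{u_i}(S)-N_{u_{i-1}}(S)$. Adding a point to $S$ either leaves every $q_i$ unchanged or increases exactly one of them by $1$. Further, let $\theta\in(0,1)$, and let $\xi_1,\dots,\xi_v$ be independent, with density $\pi(z)$ proportional to $\min\{e^{\theta\alpha z},e^{-(1-\theta)\alpha z}\}$. Then $S\mapsto(q_i(S)+\xi_i)_{i=1}^v$ is private.*

*Proof.* Adding $x$ increases $N_j$ by $1$ if $Q_j(x)$ was unoccupied and leaves it unchanged otherwise. The set of levels of the first kind is upwards-closed, which proves the first claim.

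The slopes of $\log\pi$ show that $\pi(z-1)/\pi(z)$ lies in $[e^{-\theta\alpha},e^{(1-\theta)\alpha}]$. Hence adding a point multiplies the output density by a factor in this interval. Two neighboring samples arise by adding a point to the same shorter sample, so their output densities have ratio at most $e^\alpha$. †

Write $j(s)=\lfloor\log_2s^{-1}\rfloor$, so that $2^{-j(s)-1}<s\le2^{-j(s)}$. Given $\nu\in\mathcal F(k,R)$, fix a representation as in Definition 2. A set $J\subset\mathbf Z$ *misses* component $i$ if $j(s_i)\notin J$. Let $W(J)$ be the total weight of the components it misses.

**Lemma 9.** *Suppose $\mu$ is thick and $\theta\in(0,1/2)$. There is a private kernel which takes $\ell_1=\lceil(1-\theta)^{-5}\kappa L/\alpha\rceil$ data and outputs a finite set $J\subset\mathbf Z$ such that, for each $\nu\in\mathcal F(k,R)$, with probability $1-o(1)$,*

$$|J|\le kL^6\qquad\text{and}\qquad W(J)\le(2-\theta)\epsilon.$$

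*Proof.* Put $b=\lceil L^4\rceil$. Partition $\mathbf Z$ into blocks $[u,u+b)$, with the offset uniform modulo $b$ and independent of the data. Keep the blocks which meet $\{0,\dots,\lfloor\log_2R\rfloor\}$. Give each the count $N_{u+b}(S)-N_u(S)$, add noise as in Lemma 8, and let $J$ be the union of the blocks whose noisy counts exceed $L/((1-\theta)\alpha)$. This is private by Lemma 8.

The counts are nonnegative integers with sum at most $\ell_1$. A block with count zero is selected with probability at most $e^{-L}=k/\log R$. Thus $\mathbf E|J|\le b(\ell_1+O(k))=O(kL^5)$, and Markov's inequality gives the first bound.

Call component $i$ *heavy* if $w_i\ge(1-\theta)/\kappa$. Fix a heavy component and write $j=j(s_i)$. Take $E\subset[-D,D]$ from Definition 4 with $\mu(E)\ge1-\theta$. The number of data drawn from this component as $m_i+s_iZ$ with $Z\in E$ is binomial, with mean at least $(1-\theta)^{-3}L/\alpha$. By Chebyshev's inequality, with probability $1-o(1)$ it is at least

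$$n=\lceil(1-\theta)^{-2}L/\alpha\rceil.$$

Given the positions of these data, the first $n$ values of $Z$ are independent with law $\mu(\cdot\mid E)$. By Definition 4 and Markov's inequality, any given two of them are within $2^{1-L^3}$ of each other with probability $O(L^{-3})$. There are $O(L^2)$ pairs, so with probability $1-O(L^{-1})$ no two are that close. Also with probability $1-O(L^{-1})$, the block $[u,u+b)$ containing $j$ satisfies $u\le j-L^3$ and $u+b\ge j+L^3$.

Suppose all of this happens and $L$ is large. The $n$ points lie in an interval of length $2D2^{-j}<2^{-u}$, so they occupy at most two cells of level $u$. Their mutual distances exceed $2^{-j-L^3}$, so they occupy $n$ cells of level $u+b$. By Lemma 8 the remaining data cannot lower the count, which is therefore at least $n-2$. Since $n-2-L/((1-\theta)\alpha)\to\infty$, the block is selected with probability $1-o(1)$.

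The missed heavy components thus have expected total weight $o(1)$, and their weight is at most $\epsilon\theta$ with probability $1-o(1)$. Because $\kappa\ge k$, some component is heavy. The components which are not heavy therefore weigh at most $(k-1)(1-\theta)/\kappa\le2\epsilon(1-\theta)$ in all. Adding the two weights gives the second bound. †

¹ One-sided noise has been used with relaxed definitions of privacy, as in [9]. Our definition is the usual one.

## 5 Accuracy from a List of Scales

It remains to classify the components whose scales were found, while doing no worse than chance on the others. The hypotheses must have descriptions of $o(kL)$ bits, which is far too few to record the threshold. Instead, they compare a point with the threshold by hashing the cells which contain it, much as binary prefixes are compared in protocols for the greater-than problem [17].

**Lemma 10.** *For every shape and every $\eta\in(0,1)$, there is a constant $C$ with the following property. For all $k,R$ and finite $J\subset\mathbf Z$, there is a random nonempty set $H_J$ of at most $C^k\binom{|J|}{\le k}$ hypotheses such that, for all $\nu\in\mathcal F(k,R)$ and $t\in\mathbf R$,*

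$$\mathbf E\Big(\min_{h\in H_J}\operatorname{err}_{\nu,t}(h)-W(J)/2\Big)_+\le4\eta.$$

*Proof.* Choose $D$ with $\mu[-D,D]\ge1-\eta$, and an integer $a\ge0$ such that every interval of length $2^{1-a}$ has $\mu$-measure at most $\eta^2$. Write $\mu_i=\mu_{m_i,s_i}$. Every cell of level at least $j(s_i)+a$ has $\mu_i$-measure at most $\eta^2$. Put $T=\lceil2^{a+1}D\rceil+1$ and $M=\lceil\eta^{-1}\rceil$.

We first describe $H_J$. Give every cell $Q$ an independent uniform variable $U_Q\in[0,1)$. Independently, let $h^*$ label the cells of level $\lfloor\log_2R\rfloor+a$ by independent fair coins. A *program* consists of

- levels $d_1<\dots<d_r$ in $J+a$, where $0\le r\le k$;
- positive integers $n_1,\dots,n_r$ with sum at most $k(T+1)$;
- tables $F_v:\{0,\dots,Mn_v-1\}\to\{0,1,\text{next},\text{stop}\}$ for $1\le v\le r$.

The *slot* of a cell $Q$ of level $d_v$ is $\lfloor Mn_vU_Q\rfloor$. On input $x$, the program reads $F_v$ at the slot of $Q_{d_v}(x)$ for $v=1,2,\dots$, continuing as long as it reads "next." If it reads $0$ or $1$, it outputs that value. If it reads "stop" or exhausts the tables, it outputs $h^*(x)$. Let $H_J$ be the set of functions so computed.² There are at most $\binom{|J|}{\le k}2^{k(T+1)}4^{Mk(T+1)}$ programs, as required.

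Now fix $\nu$ and $t$. For each component $i$ which is not missed, *mark* the cells of level $j(s_i)+a$ which meet $[m_i-Ds_i,m_i+Ds_i]$ and do not contain $t$. There are at most $T$ of them, and their union has $\mu_i$-measure at least $1-2\eta$. Let $d_1<\dots<d_r$ be the distinct levels $j(s_i)+a$ of these components.

The *exit cell* of $x$ is $Q_{d_v}(x)$ for the least $v$ with $Q_{d_v}(x)\ne Q_{d_v}(t)$, if there is such a $v$. All points of a marked cell have the same exit cell. Call the exit cells which arise in this way *listed*. There are at most $kT$ listed cells, and $c_t$ is constant on each, since none contains $t$.

Let $\mathcal Q_v$ consist of $Q_{d_v}(t)$ and the listed cells of level $d_v$, and put $n_v=|\mathcal Q_v|$. Then $\sum n_v\le k(T+1)$. Fill $F_v$ as follows. The slot of $Q_{d_v}(t)$ receives "next." Each other slot occupied by a listed cell receives the value of $c_t$ on one such cell. All remaining slots receive "stop." Let $h$ be the resulting hypothesis.

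Let $G$ be the set of points whose exit cell, of level $d_v$ say, shares its slot with a different cell belonging to $\mathcal Q_v$. Each point lies in $G$ with probability at most $n_v/(Mn_v)\le\eta$, so $\mathbf E\nu(G)\le\eta$. If $x\notin G$, then $h(x)=c_t(x)$ when $x$ has a listed exit cell, and $h(x)=h^*(x)$ otherwise. In particular, outside $G$, the hypothesis is correct on the marked cells and wherever $h^*$ is correct. Consequently

$$\operatorname{err}_{\nu,t}(h)\le\nu(G)+2\eta+\sum_{i\text{ missed}}w_i\operatorname{err}_{\mu_i,t}(h^*).$$

Each $\operatorname{err}_{\mu_i,t}(h^*)$ has mean $1/2$ and variance at most $\frac14\sum_Q\mu_i(Q)^2\le\eta^2/4$, where the sum is over the cells labeled by $h^*$. Its expected excess over $1/2$ is therefore at most $\eta/2$, and the result follows. †

**Lemma 11.** *If $\mu$ is thick, then $\ell^*(k,R)\le(1+o(1))\kappa L/\alpha$.*

*Proof.* Fix $\theta\in(0,1/2)$ and put $\eta=\delta\epsilon\theta/32$. Obtain $J$ from $\ell_1$ data by Lemma 9, draw $H_J$ by Lemma 10, and select from it by Lemma 2 using $\ell_2=\lceil\theta\kappa L/\alpha\rceil$ further data. The first part of the sample affects the output only through $J$, and the selection is private for every $H_J$. So the learner is private.

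With probability $1-o(1)$, both conclusions of Lemma 9 hold. Given such a $J$, Markov's inequality shows that, with probability at least $1-\delta/2$, some member of $H_J$ has error at most

$$W(J)/2+\epsilon\theta/4\le\epsilon-\epsilon\theta/4.$$

Moreover, $\log|H_J|\le k\log(CeL^6)=o(\ell_2)$. By Lemma 2, with probability $1-o(1)$ the selection adds at most $3\eta<\epsilon\theta/4$ to this error. Thus $\ell^*\le\ell_1+\ell_2$ for large $L$, and we let $\theta$ tend to $0$. †

**Theorem 1.** *Fix an absolutely continuous shape, $\alpha>0$, $\epsilon\in(0,1/2)$, and $\delta\in(0,1)$. As $k^{-1}\log R\to\infty$, with $k$ fixed or not,*

$$\ell^*(k,R)=(1+o(1))\;\frac1\alpha\,\max\Big\{k,\ \frac{k-1}{2\epsilon}\Big\}\,\log\frac{\log R}{k}.$$

*For all sufficiently large $R$ and all $k\ge1$, we have $\ell^*(k,R)=\Theta\big(k\log(1+k^{-1}\log R)\big)$.*

*Proof.* The first statement combines Lemmas 7 and 11. It gives the second for $k\le A^{-1}\log R$, where $A$ is a sufficiently large constant. For larger $k$, the claimed order is $\log R$. In that range $\ell^*(k,R)\ge\ell^*(\lfloor A^{-1}\log R\rfloor,R)=\Omega(\log R)$, and Lemma 3(ii) supplies the upper bound. †

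² Formally, a point of our hypothesis space consists of the countably many random variables together with a program. Evaluation is then measurable.

## 6 Singular Measures

When the measure is known, all atomless measures are equivalent, since the distribution function transports each to the uniform measure [5]. This map does not respect changes of units, so singular shapes require their own argument. We give one for $k=1$, using Plancherel's theorem in place of Lemmas 4 and 5. We do not prove the lower bound of Theorem 1 for mixtures of singular shapes.

**Lemma 12.** *For every shape, $\ell^*(1,R)\to\infty$ as $R\to\infty$. For a thick shape, $\ell^*(1,R)\ge\alpha^{-1}\log\log R-O(1)$.*

*Proof.* Put $\beta=(1/2-\epsilon)/2$. Choose $E\subset[-D,D]$ with $\mu(E)\ge1-\beta/2$, taking it from Definition 4 if $\mu$ is thick. Since $\mu$ is atomless, we may shrink $E$ so that it has equal measure on the two sides of $0$ and $\mu(E)\ge1-\beta$. Let $d\psi=\chi_E\operatorname{sgn}\,d\mu$, a signed measure of total mass zero, and put $\hat\psi(y)=\int e^{iyz}d\psi(z)$. For a hypothesis $h$, write $\tilde h=h\chi_{[-D,1+D]}$ and

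$$A_h(t,s)=\int\tilde h(t+sz)\,d\psi(z).$$

If $t\in[0,1]$, $s\le1$, and $\operatorname{err}_{\mu_{t,s},t}(h)\le\epsilon$, then $A_h(t,s)\ge1/2-\epsilon-\beta=\beta$.

The Fourier transform of $A_h(\cdot,s)$ at $\xi$ has modulus $|\hat\psi(s\xi)|$ times that of $\tilde h$, and $|\hat\psi|$ is even. Plancherel's theorem therefore gives

$$\int_{1/R}^1\int_0^1A_h(t,s)^2\,dt\,\frac{ds}s\le(1+2D)\,\Gamma(R),\qquad\Gamma(R)=\sup_{\xi>0}\int_{\xi/R}^\xi|\hat\psi(y)|^2\,\frac{dy}y.$$

Let $\Lambda$ be private and accurate for $\mathcal F(1,R)$, and draw $h$ from $\Lambda(S_0)$. By Lemma 1, $\mathbf EA_h(t,s)^2\ge(1-\delta)\beta^2e^{-\alpha\ell}$ throughout the region of integration. Hence

$$e^{\alpha\ell}\ge\frac{(1-\delta)\beta^2\log R}{(1+2D)\,\Gamma(R)}.$$

To bound $\Gamma$, put $I_n=\int_{2^n}^{2^{n+1}}|\hat\psi(y)|^2\,dy/y$. Since $|\hat\psi(y)|\le D|y|$, we have $I_n=O(4^n)$ for $n<0$. For $n\ge0$,

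$$I_n\le e^22^{-n}\int_{\mathbf R}|\hat\psi(y)|^2e^{-y^2/(2\cdot4^n)}\,dy\le e^2\sqrt{2\pi}\iint_{E\times E}e^{-4^n(z-z')^2/2}\,d\mu(z)\,d\mu(z').$$

The diagonal is null, so $I_n\to0$ by dominated convergence. As $\Gamma(R)$ is at most the largest sum of $\lceil\log_2R\rceil+1$ consecutive $I_n$, we obtain $\Gamma(R)=o(\log R)$, which proves the first claim. The sum of the last integrand over $n\ge0$ is $O(1+(\log|z-z'|^{-1})_+)$. So $\Gamma$ is bounded if $\mu$ is thick, which proves the second. †

Without some assumption such as thickness, there is no rate in the first claim.

**Lemma 13.** *For each nondecreasing, unbounded $g:[1,\infty)\to[1,\infty)$, there is a shape with $\ell^*(1,R)=O(g(R))$.*

*Proof.* Choose $0<r_n\le1$ with $r_{n+1}\le r_n/3$ and $g(r_n^{-1})\ge2^n$. Let $\mu$ be the law of $\sum_{n\ge1}\pm r_n$ with independent fair signs. It is symmetric, and it is atomless because distinct sequences of signs give distinct sums.

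For $R>r_1^{-1}$, let $n$ be the largest index with $r_n>R^{-1}$. Then $2^n\le g(R)$, and the support of any $\nu\in\mathcal F(1,R)$ is covered by $2^n$ intervals of length $3/R$. Choose $\rho>0$ so that intervals of length $\rho$ have $\mu$-measure at most $\epsilon/2$, and divide the line into intervals of length $\rho/R$. The support of $\nu$ meets at most $T=2^n\lceil3/\rho+2\rceil$ of them, and the one containing $t$ has $\nu$-measure at most $\epsilon/2$.

A uniformly random labeling of these intervals therefore has error at most $\epsilon/2$ with probability at least $2^{-T}$. Among $\lceil2^T\log(2/\delta)\rceil$ independent labelings, one has such error with probability at least $1-\delta/2$. Lemma 2, with $\eta=\epsilon/6$, now gives a private, accurate learner with sample size $O(T)$. †

Lemmas 11, 12, and 13 together yield

**Theorem 2.** *Fix $\alpha>0$, $\epsilon\in(0,1/2)$, and $\delta\in(0,1)$. For no shape $\mu$ is there an $\alpha$-private learner which is $(\epsilon,\delta)$-accurate for $\{\mu_{m,s}:m\in[0,1],\ 0<s\le1\}$. For every thick shape, $\ell^*(1,R)=(1+o(1))\alpha^{-1}\log\log R$ as $R\to\infty$. For general shapes, $\ell^*(1,R)$ tends to infinity but can do so arbitrarily slowly.*
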